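\documentclass[preprint,3p]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lmm}{Lemma}[section]
\newtheorem{rem}{Remark}
\newcommand{\Es}{\mathbf{E}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\vt}{\vartheta}
\newcommand{\sump}{\sum\nolimits'}

\begin{document}

\begin{frontmatter}

\title{A sharp damping threshold for peak-limited experiment design in a partially observed fractional diffusion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the equation $x''+kx'+\vt x=u$, observed with a fractional noise of known Hurst index $H\in[\frac12,1)$, and the large time design of the input for the estimation of $\vt$. After whitening, the inputs proposed by Cai and Lv have modulus one: they are a constant if $k^2\ge2\vt$ and a complex exponential otherwise. We solve the design problem for real whitened inputs with the same pointwise bound, for all $k,\vt>0$. The constant is optimal if and only if $k^2\ge\kappa_*\vt$, where $1.370<\kappa_*\le1.372$. Below this threshold the optimum jumps to a square wave of frequency larger than $0.55\sqrt\vt$, and its information is between $0.8105$ and $0.8124$ times that of the complex input. We deduce the exact asymptotic minimax bound over all feedback designs in this class. On a compact parameter interval, deterministic inputs attain it exactly when $k^2\ge\kappa_*\vt$ throughout. For $H=\frac12$ our constraint is $|u|\le1$. For $H>\frac12$ we also find the optimal information under $|u|\le1$, provided that $k^2\le\frac43\vt$.
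\end{abstract}

\end{frontmatter}

\section{Introduction}

\subsection{Historical survey}

Input design for a linear system is usually studied under an energy constraint, which makes it a spectral problem (see \textit{e.g.} \cite{GP}). For partially observed systems with white noise, optimal inputs and efficient two-stage estimators were given by Ovseevich, Khasminskii and Chow \cite{OKC}. First order models with fractional noise were considered in \cite{BC,BKP,CZ}.

Cai and Lv \cite{CL} study a second order equation, for which resonance is possible. For $k^2\ge2\vt$ they propose an input which is free of the parameter and has information $\vt^{-4}$ per unit time. For $k^2<2\vt$ they propose a complex-valued input, tuned to the resonance, with information
\begin{equation}\label{Ic}
\cI^c(\vt)=\frac{16}{(k^4-4k^2\vt)^2}
\end{equation}
per unit time. Both inputs spend their energy at a constant rate. We ask how much of these results can be obtained with a real input which never exceeds this rate.

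With a pointwise bound, one has to maximize a convex quadratic form over a cube. For discrete time systems, Manchester \cite{Man} obtained a relaxation which is accurate within the factor $2/\pi$. As far as we know, the exact optimum for the resonant second order equation was not known, even with white noise. We compute it for every damping. The input which is free of the parameter remains optimal well inside the resonant region, and then loses its optimality through a jump of the frequency.

The optimality of periodic two-valued profiles is also studied in statistical mechanics and in the calculus of variations, by reflection positivity \cite{GLL} and recently in \cite{Reg,Stripe}. These works treat other energies. Our kernel oscillates, since its Fourier transform has non-real double poles. We combine two known tools. The first is the triangle inequality for covariances of two-valued signals (see \cite{Mat}). The second is majorization by a band-limited Hermite interpolant, as in \cite{CK,Vaa}; a bound which is sharp at all harmonics of a stripe also appears in \cite{Stripe}. The Newton-Raphson scheme of estimation is that of \cite{OKC,CL}. We do not use the optimality statements of \cite{CL}.

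The model is stated below and the results are in Section 2. Section 3 reduces them to two lemmas, which are proved in Section 4.

\subsection{The Model And Statement Of The Problem}

The signal $x$ and the observation $Y$ satisfy
\begin{equation}\label{model}
\left\{\begin{array}{rcll}
x''+kx'+\vt x&=&u(t),& x(0)=x'(0)=0,\\[.1cm]
dY_t&=&x(t)dt+dV^H_t,& Y_0=0,
\end{array}\right.
\end{equation}
on $[0,T]$. Here $V^H$ is a normalized fBm, $H\in[\frac12,1)$ and $k>0$ are known, and $\vt>0$ is unknown. Put $\alpha=H-\frac12$ and $k_H(t,s)=s^{-\alpha}(t-s)^{-\alpha}$. Let $w_H(t)$, a multiple of $t^{2-2H}$, be the variance of the fundamental martingale $\int_0^tk_H(t,s)dV^H_s$ of \cite{NVV}. The whitening operator is
$$
\cD y(t)=\frac1{\sqrt{w_H'(t)}}\,\frac d{dt}\int_0^tk_H(t,s)y(s)ds .
$$
In this notation the constraint of \cite{CL} is $\int_0^T|\cD u|^2dt\le T$. The transformed inputs proposed there are $\cD u=1$ and $\cD u=e^{\pm i\omega_rt}$, with $\omega_r^2=\vt-k^2/2$.

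We call \emph{control} a measurable function $a:[0,T]\to[-1,1]$. It determines the input in one of two ways:
\begin{itemize}
\item[(C1)] $\cD u=a$, which is the pointwise form of the constraint of \cite{CL};
\item[(C2)] $u=a$, which is the usual amplitude constraint.
\end{itemize}
The two coincide for $H=\frac12$. Let $\cI_T(\vt,a)$ be the Fisher information and
$$
\cJ_T(\vt)=\sup_a\cI_T(\vt,a).
$$
A family of controls is \emph{asymptotically optimal} at $\vt$ if $\cI_T(\vt,a)/\cJ_T(\vt)\to1$.

A \emph{design} is a control which is a progressively measurable functional of the observations, and possibly of an independent randomization. Given a compact interval $\K\subset(0,\infty)$ of positive length, the risk of a design and an estimator $\widehat\vt_T$ is
$$
\mathfrak R_T=\sup_{\vt\in\K}\cJ_T(\vt)\,\Es_\vt(\widehat\vt_T-\vt)^2 .
$$
As in \cite{CL}, efficiency means that $\mathfrak R_T\to1$.

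\section{Main Result}

Let $\rho=1$ under (C1), and $\rho(\omega)=|\omega|^{2H-1}/(\Gamma(2H+1)\sin\pi H)$ under (C2). Put
$$
Q_\vt(\omega)=(\vt-\omega^2)^2+k^2\omega^2,\qquad F_\vt=\frac{\rho}{Q_\vt^2}.
$$
Throughout the paper, $n$ runs over the \emph{positive odd} integers. Define
\begin{equation}\label{defS}
S(\vt,\omega)=\frac8{\pi^2}\sum_n\frac{F_\vt(n\omega)}{n^2},\qquad \cI(\vt)=\max_{\omega\ge0}S(\vt,\omega).
\end{equation}
We write $\sigma_\omega(t)=\operatorname{sign}\cos\omega t$, so that $\sigma_0=1$.

Under (C1), $\vt^4\cI(\vt)$ depends only on $k^2/\vt$. It is a continuous nonincreasing function of this ratio and it is at least $1$. Let $\kappa_*$ be the infimum of the ratios at which it equals $1$.

\subsection{Case of $k^2\ge\kappa_*\vt$}

\begin{thm}\label{th1}
We have $1.370<\kappa_*\le1.372$. Under (C1), if $k^2\ge\kappa_*\vt$, the control $a=1$ is asymptotically optimal and
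$$
\lim_{T\to\infty}\frac{\cJ_T(\vt)}T=\cI(\vt)=\frac1{\vt^4}.
$$
\end{thm}

In this case we put $\omega_*(\vt)=0$.

\subsection{Case of $k^2<\kappa_*\vt$}

\begin{thm}\label{th2}
Under (C1), if $k^2<\kappa_*\vt$, the function $S(\vt,\cdot)$ has a unique maximizer $\omega_*(\vt)$. The control $\sigma_{\omega_*(\vt)}$ is asymptotically optimal and $\cJ_T(\vt)/T\to\cI(\vt)>\vt^{-4}$. Moreover,
$$
\frac{\vt-k^2/2}{1.03}<\omega_*(\vt)^2<\vt-\frac{k^2}2,\qquad \frac8{\pi^2}<\frac{\cI(\vt)}{\cI^c(\vt)}<0.8124 .
$$
\end{thm}

Thus at the threshold the optimal frequency jumps from $0$ to more than $0.55\sqrt\vt$. None of these quantities depends on $H$. Under (C2) the limit involves $H$, and we have the following result.

\begin{thm}\label{th3}
Under (C2), if $k^2\le\frac43\vt$, the function $S(\vt,\cdot)$ has a unique maximizer $\omega_*(\vt)>0$. The control $\sigma_{\omega_*(\vt)}$ is asymptotically optimal and $\cJ_T(\vt)/T\to\cI(\vt)$.
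\end{thm}

We make no claim under (C2) when $H>\frac12$ and $k^2>\frac43\vt$.

\subsection{Lower Bounds For The Risk}

\begin{thm}\label{th4}
Assume (C1), or assume (C2) and $k^2\le\frac43\min\K$. For all designs and estimators, $\liminf_T\mathfrak R_T\ge1$. There are a two-stage design and an estimator for which $\mathfrak R_T\to1$.
\end{thm}

Under (C1) and below the threshold, the best asymptotic variance $1/\cI(\vt)$ is therefore more than $1.23/\cI^c(\vt)$, even with feedback. The last result gives the exact range in which one stage is enough.

\begin{thm}\label{th5}
Assume (C1). If $k^2\ge\kappa_*\max\K$, there is an efficient estimator with the control $a=1$. Otherwise $\liminf_T\mathfrak R_T>1$ for all deterministic controls, which may depend on $T$, and all estimators.
\end{thm}

\section{Preliminary Results}

\subsection{Transformation of The Model}

Let $\cR_\vt$ be the map $u\mapsto x$ of \eqref{model}, and let $X_\vt=\cD\cR_\vt u$. By \cite{NVV,KL}, the observation $Y$ generates the same filtration as a process $Z$ with
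$$
dZ_t=X_\vt(t)dt+dW_t,
$$
where $W$ is a Wiener process. We also use the formula of \cite{KL} which transforms the integration: if $y'=u$ and $y(0)=0$, then
\begin{equation}\label{volt}
\cD y=\mathcal V\cD u,\qquad \mathcal Vf(t)=\frac12\int_0^t\big[(t/s)^\alpha+(s/t)^\alpha\big]f(s)ds .
\end{equation}
It can be checked on powers, since $\cD t^p$ is a fixed multiple of $\frac{\Gamma(p+1-\alpha)}{\Gamma(p+1-2\alpha)}t^{p-\alpha}$.

To a control we associate the measure
$$
\mu_{a,T}(d\omega)=\frac1{2\pi T}\Big|\int_0^Ta(t)e^{-i\omega t}dt\Big|^2d\omega ,
$$
whose mass is at most $1$.

\begin{lmm}\label{red}
Under (C1) or (C2), for $j\le3$, uniformly in the control and in $\vt_1,\dots,\vt_j\in\K$,
$$
\frac1T\int_0^T|\cD\cR_{\vt_1}\cdots\cR_{\vt_j}u|^2dt=\int\frac{\rho}{Q_{\vt_1}\cdots Q_{\vt_j}}\,d\mu_{a,T}+o(1).
$$
\end{lmm}

\begin{proof}
Let $E_p$ be the causal convolution with $e^{-pt}$. The operator $\cR_{\vt_1}\cdots\cR_{\vt_j}$ is a product of $2j$ operators $E_p$, with $p$ in a compact subset of $\{\operatorname{Re}p>0\}$.

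\emph{Constraint (C1).} Let $|f|\le1$ and $y=\cD E_p\cD^{-1}f$. By \eqref{volt}, $y=\mathcal V(f-py)$. Define $\tilde y$ by the same integral, with a minus sign between the two terms of the kernel. Then
$$
y'=-py+f+\alpha\tilde y/t,\qquad \tilde y'=\alpha y/t,
$$
so that $y=E_p(f+\alpha\tilde y/t)$. Put $t_0=2/\operatorname{Re}p$. Gronwall's lemma, applied to $t^{-\alpha}|y|$, gives $|y|+|\tilde y|\le Ct$ on $[0,t_0]$.

Let $y^*(t)=\sup_{[0,t]}|y|$. For $t\ge t_0$ we have $|\tilde y(t)|\le C+y^*(t)\log(t/t_0)$. Hence $|\tilde y(t)|/t\le C+y^*(t)/t_0$ for all $t$, and $y^*\le C+y^*/2$. So $y$ is bounded, $\tilde y=O(\log(2+t))$, and
$$
|y(t)-E_pf(t)|\le C\,\frac{\log(2+t)}{1+t}.
$$
Each $E_p$ preserves a bound of this form. Replacing the $2j$ factors one at a time, we get the same bound for $\cD\cR_{\vt_1}\cdots\cR_{\vt_j}u-\cR_{\vt_1}\cdots\cR_{\vt_j}a$. The squared norms of these two bounded functions on $[0,T]$ therefore differ by $O(\log^2T)$. Extend $a$ by zero after $T$. The half-line $(T,\infty)$ contributes $O(1)$ to the squared norm of the second function, and Plancherel's theorem gives the result.

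\emph{Constraint (C2), $\alpha>0$.} Let $y=\cR_{\vt_1}\cdots\cR_{\vt_j}(a1_{[0,T]})$, extended by zero to $t<0$. The functions $y$ and $y'$ are uniformly bounded and decay exponentially after $T$. Put
$$
\|\phi\|_*^2=\frac1{2\pi}\int\frac{|\hat\phi|^2}{\rho}\,d\omega=\operatorname{Var}\int\phi\,dV^H ,
$$
and define $\psi$ by $\hat\psi=\rho\hat y$. Since $\int_0^T|\cD y|^2dt$ is the squared Cameron-Martin norm of the shift $\int_0^\cdot y$,
$$
\int_0^T|\cD y|^2dt=\sup_\phi\Big\{2\int y\phi\,dt-\|\phi\|_*^2\Big\}=\|\psi\|_*^2-\inf_\phi\|\psi-\phi\|_*^2,
$$
where $\phi$ is bounded and supported in $[0,T]$. The term $\|\psi\|_*^2/T$ is the integral in the statement.

The function $\psi(t)$ is a multiple of $\int(y(t)-y(s))|t-s|^{-1-2\alpha}ds$. It is thus bounded, and it is $O(\min(\delta^{-2\alpha},T\delta^{-1-2\alpha}))$ at distance $\delta$ from $[0,T]$. Take $\phi=\psi1_{[0,T]}$. The Hardy-Littlewood-Sobolev inequality $\|\cdot\|_*\le C\|\cdot\|_{L^{1/H}}$, together with $2\alpha<H$, gives $\|\psi-\phi\|_*^2\le CT^{2-2H}=o(T)$.
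\end{proof}

\subsection{Likelihood function and the Fisher information}

For any design the likelihood is $\exp\{\int_0^TX_\vt\,dZ-\frac12\int_0^TX_\vt^2dt\}$. A dot will denote the derivative in $\vt$ for a fixed control. We have
\begin{equation}\label{res}
X_\theta-X_\vt=(\vt-\theta)\cD\cR_\theta\cR_\vt u,\qquad \dot X_\vt=-\cD\cR_\vt^2u,\qquad \ddot X_\vt=2\cD\cR_\vt^3u .
\end{equation}
By Lemma \ref{red}, uniformly in $a$ and in $\vt\in\K$,
\begin{equation}\label{fisher}
\frac{\cI_T(\vt,a)}T=\frac1T\int_0^T\dot X_\vt^2dt=\int F_\vt\,d\mu_{a,T}+o(1).
\end{equation}

For $a=\sigma_\omega$, the Fourier transform of $\mu_{a,T}$ tends to the autocorrelation $\frac8{\pi^2}\sum_nn^{-2}\cos n\omega t$ of the square wave. The same is true along frequencies $\omega_T\to\omega>0$. L\'evy's continuity theorem gives
\begin{equation}\label{square}
\cI_T(\vt,\sigma_\omega)/T\to S(\vt,\omega),
\end{equation}
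uniformly for $\vt\in\K$ and for $\omega$ equal to $0$ or in a compact subset of $(0,\infty)$.

\begin{rem}
Under (C1) the proof of Lemma \ref{red} also applies to complex $a$ with $|a|\le1$. If the information is defined as $\int|\dot X_\vt|^2dt$, as in \cite{CL}, the best limit for such controls is $\max F_\vt$. This is $\vt^{-4}$ for $k^2\ge2\vt$ and $\cI^c(\vt)$ otherwise. So, within the pointwise constraint, the new threshold and the loss are due only to the input being real.
\end{rem}

\subsection{Proof of Theorem \ref{th1}, \ref{th2} and \ref{th3}}

We call \emph{test function of length $h$} a function
$$
G(\omega)=\int_0^hK(t)\cos\omega t\,dt,
$$
where $K\in C^1[0,h]$, $\int_0^htK(t)dt=0$, and for some $t_1\in(0,h)$ the function $K$ is nonincreasing on $[0,t_1]$ and nonpositive on $[t_1,h]$. The theorems rest on the next two lemmas. We drop $\vt$ from the notation.

\begin{lmm}\label{corr}
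For every test function $G$ of length $h$ and every control $a$,
$$
\int G\,d\mu_{a,T}\le(1+h/T)\,G(0).
$$
\end{lmm}

\begin{lmm}\label{maj}
Let $0\le\beta<\frac12$ and $k^2\le1.372\,\vt$. Let $F$ be a positive multiple of $|\omega|^{2\beta}/Q^2$ and define $S$ by \eqref{defS}. There are $\omega_0>0$ and a test function $G$ such that
$$
G(0)=S(\omega_0)<0.8124\,F(\omega_0),\qquad F(n\omega_0)<0.02\,F(\omega_0)\quad(n\ge3),
$$
and the following hold.
\begin{itemize}
\item[(a)] If $\beta=0$, then $\omega_r^2/1.03<\omega_0^2<\omega_r^2$ and $F\le G+(F(0)-G(0))_+$.
\item[(b)] If $k^2\le\frac43\vt$, or if $\beta=0$ and $G(0)>F(0)$, then $F\le G$, with equality only at the points $\pm n\omega_0$.
\end{itemize}
\end{lmm}

By \eqref{square}, $\liminf\cJ_T/T\ge\cI$. Under (C1) with $k^2\le1.372\,\vt$, formula \eqref{fisher} and the two lemmas with $\beta=0$ give
\begin{equation}\label{upper}
\limsup\cJ_T/T\le\max\{S(\omega_0),S(0)\}\le\cI .
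\end{equation}
Under (C2) with $k^2\le\frac43\vt$, the choice $\beta=\alpha$ gives $\limsup\cJ_T/T\le S(\omega_0)\le\cI$. So all these inequalities are equalities.

We now locate the threshold under (C1). Put $c=1-k^2/(2\vt)$ and $r=c^2/(1-c^2)$. For $c>0$,
\begin{equation}\label{Qr}
Q(\omega)=\vt^2(1-c^2)\big[1+r(\omega^2/\omega_r^2-1)^2\big],
\end{equation}
so that $\max F=F(\omega_r)=\cI^c$ and $F(0)=(1-c^2)^2\,\cI^c$.

If $k^2=1.372\,\vt$, then $c=0.314$ and $(1-c^2)^2>0.8125$. Hence $S(\omega_0)<F(0)$ and the limit is $\vt^{-4}$. When $k$ increases, $F$ decreases pointwise and $F(0)$ does not change. By \eqref{fisher} and \eqref{square}, $\lim\cJ_T/T=\cI=\vt^{-4}$ for all larger $k$.

If $k^2=1.37\,\vt$, then $c=0.315$, $(1-c^2)^2<0.8114$ and $1+64r<8.05$. Therefore
$$
\frac{S(\omega_r)}{\cI^c}>\frac8{\pi^2}\Big(1+\frac1{9\cdot8.05^2}\Big)>0.8119>\frac{F(0)}{\cI^c}.
$$
So $1.370<\kappa_*\le1.372$, and Theorem \ref{th1} is proved.

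In the situation of Theorem \ref{th2} we have $\cI>F(0)$, so $G(0)=\cI>F(0)$ by \eqref{upper}. Thus (b) applies in both Theorem \ref{th2} and Theorem \ref{th3}. Let $\mu$ be a vague limit of measures $\mu_{a_T,T}$ along a sequence $T\to\infty$. We claim that
\begin{equation}\label{rigid}
\int F\,d\mu=\cI\quad\Longrightarrow\quad\min\{|\omega|:\omega\in\operatorname{supp}\mu\}=\omega_0 .
\end{equation}
Indeed, $F$ and $G$ are continuous and vanish at infinity, so $\int G\,d\mu\le G(0)=\cI$. If $\int F\,d\mu=\cI$, then by (b) the measure $\mu$ is carried by the points $\pm n\omega_0$. It must charge $\{\pm\omega_0\}$, because $F(n\omega_0)<0.02F(\omega_0)<\cI$ for $n\ge3$.

Applied to square waves, \eqref{rigid} shows that $\omega_*=\omega_0$ is the only maximizer of $S$. The inequalities of Theorem \ref{th2} follow from Lemma \ref{maj} and from $S(\omega_r)>\frac8{\pi^2}\cI^c$. \qed

\medskip
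The map $\vt\mapsto F_\vt$ is continuous for the uniform norm. By \eqref{fisher}, $\cJ_T/T\to\cI$ uniformly on the intervals $\K$ of Theorem \ref{th4}. The limit is continuous and positive.

\subsection{Proof of Theorem \ref{th4}}

\subsubsection{Lower Bound}

Every path of a design is a control. Hence the Fisher information of a design satisfies
$$
I_T(\vt)=\Es_\vt\int_0^T\dot X_\vt^2dt\le\cJ_T(\vt).
$$
The van Trees inequality \cite{GL}, with a smooth prior on an interval $U\subset\K$, gives
\begin{equation}\label{vt}
\mathfrak R_T\ge\frac{\inf_U\cJ_T}{\sup_UI_T+C_U},
\end{equation}
where $C_U<\infty$ is the information of the prior. Let $T\to\infty$ and then shrink $U$ to a point. This gives $\liminf\mathfrak R_T\ge1$.

\subsubsection{Preliminary Estimator}

Fix $\vt_0\in\K$ and put $\tau=T^{3/4}$. Use $a=\sigma_{\omega_*(\vt_0)}$ on $[0,\tau]$, and let $\bar\vt$ maximize over $\K$ the likelihood of this interval. Write $\xi(\theta)=\int_0^\tau X_\theta\,dW$. By \eqref{res} and Lemma \ref{red}, for large $T$,
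$$
C^{-1}\tau(\bar\vt-\vt)^2\le\frac12\int_0^\tau(X_{\bar\vt}-X_\vt)^2dt\le\xi(\bar\vt)-\xi(\vt)\le|\bar\vt-\vt|\Big(|\dot\xi(\vt_0)|+\int_\K|\ddot\xi(\theta)|d\theta\Big).
$$
The variables $\dot\xi(\theta)$ and $\ddot\xi(\theta)$ are centered Gaussian, with variances $O(\tau)$. So $\Es_\vt(\bar\vt-\vt)^4\le C\tau^{-2}$, uniformly on $\K$.

\subsubsection{Newton-Raphson Step}

The function $\omega_*$ is continuous, except at $k^2/\kappa_*$ under (C1), because it is either zero or a unique maximizer. Its nonzero values on $\K$ lie in a compact subset of $(0,\infty)$. Use $a=\sigma_{\omega_*(\bar\vt)}$ on $(\tau,T]$ and put
$$
\widehat\vt_T=\bar\vt+\frac1{D_T}\int_\tau^T\dot X_{\bar\vt}\,(dZ-X_{\bar\vt}\,dt),\qquad D_T=\int_\tau^T\dot X_{\bar\vt}^2\,dt .
$$
Changing $a$ on $[0,\tau]$ changes $\mu_{a,T}$ by $O(\sqrt{\tau/T})$ in total variation. Also $\int_0^\tau\dot X_{\bar\vt}^2dt=O(\tau)$. By \eqref{fisher} and \eqref{square}, $D_T/T=\cI(\bar\vt)+o(1)$, with a deterministic bound on the error. Taylor's formula, the Cauchy-Schwarz inequality and Lemma \ref{red} give
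$$
\widehat\vt_T-\vt=\frac1{D_T}\int_\tau^T\dot X_{\bar\vt}\,dW+O\big((\bar\vt-\vt)^2\big).
$$
Given the past at time $\tau$, the first term is centered Gaussian with variance $1/D_T$. The second has mean square $O(\tau^{-2})=o(1/T)$. Hence $T\Es_\vt(\widehat\vt_T-\vt)^2\to1/\cI(\vt)$ uniformly on $\K$. \qed

\subsection{Proof of Theorem \ref{th5}}

If $k^2\ge\kappa_*\max\K$, then $\omega_*=0$ on $\K$, and the design just constructed is $a=1$.

Otherwise $\K$ contains an interval $U_0$ of positive length on which $k^2<\kappa_*\vt$. The function $\omega_*$ is not constant on $U_0$. Indeed, for fixed $\omega>0$, the function $\vt\mapsto\partial_\omega S(\vt,\omega)$ is real analytic on $(0,\infty)$ and negative for $\vt\le k^2/2$. So it cannot vanish on $U_0$.

Take a sequence of times which realizes $\liminf\mathfrak R_T$ and along which $\mu_{a_T,T}$ has a vague limit $\mu$. This measure does not depend on $\vt$. By \eqref{rigid}, there is $\vt_1\in U_0$ with $\int F_{\vt_1}d\mu<\cI(\vt_1)$. By \eqref{fisher}, $I_T(\vt)/T\to\int F_\vt\,d\mu$ uniformly on $\K$. Now \eqref{vt}, with a small interval $U$ containing $\vt_1$, gives $\liminf\mathfrak R_T>1$. \qed

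\section{Proof of Lemma \ref{corr} and Lemma \ref{maj}}

\subsection{The Correlation Inequality}

Extend $a$ by zero and let
$$
R(t)=\int a(s)a(s+t)ds=T\int\cos\omega t\,d\mu_{a,T}.
$$
For $a_1,a_2,a_3\in[-1,1]$ we have $a_1a_2+a_2a_3-a_1a_3\le1$. By multilinearity it is enough to check this at the vertices, where it reads $(1-a_1a_2)(1-a_2a_3)\ge0$.

Apply it to $a(s),a(s+t),a(s+t+t')$, with $t,t'\ge0$ and $t+t'\le h$, and integrate over $s\in[-h,T]$. We find that $\gamma=T+h-R$ satisfies $\gamma(t+t')\le\gamma(t)+\gamma(t')$. Integrating $\gamma(t)\le\gamma(s)+\gamma(t-s)$ in $s$ gives
$$
t\gamma(t)\le2\Phi(t),\qquad\Phi(t)=\int_0^t\gamma(s)ds,\quad 0\le t\le h .
$$

Let $M(t)=t^{-2}\int_0^tsK(s)ds=\int_0^1sK(ts)ds$. The second expression shows that $M\in C^1[0,h]$ and that $M$ is nonincreasing on $[0,t_1]$. On $[t_1,h]$ we have $M(t)=t^{-2}\int_t^hs|K(s)|ds$, which is also nonincreasing. Since $K=2M+tM'$ and $M(h)=0$, an integration by parts gives
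$$
\int_0^hK\gamma\,dt=\int_0^hM'(t)\big(t\gamma(t)-2\Phi(t)\big)dt\ge0 .
$$
The left side equals $(T+h)G(0)-T\int G\,d\mu_{a,T}$. This proves Lemma \ref{corr}. \qed

\subsection{Construction of The Majorant}

We choose for $\omega_0$ a critical point of $S$, and for $G$ the interpolant which is tangent to $F$ at all the points $n\omega_0$. Below, $N=n^2$, and $\sump$ is the sum over odd $n\ge3$.

\subsubsection{Choice of The Frequency}

In \eqref{Qr} we have $c\ge0.314$, so $r>0.109$. For $d<1$ put $z_0=1-d$ and $\omega_0=\omega_r/\sqrt{z_0}$. Define
$$
q(z)=\frac{Q(\omega_0\sqrt z)}{Q(\omega_0)}=\nu+\eta(z-z_0)^2,\qquad f(z)=\frac{F(\omega_0\sqrt z)}{F(\omega_0)}=\frac{z^\beta}{q(z)^2},
$$
where $\eta=r/(z_0^2+rd^2)$. With $b=4\eta d$ we have
\begin{equation}\label{ids}
\eta z_0^2=r\nu,\qquad\nu=1-\frac{bd}4\le1,\qquad\eta=r\nu+\frac b4(2-d),\qquad f'(1)=\beta-b .
\end{equation}

The function $b$ is continuous in $d$ and tends to $4$ as $d\to1$. At $d=-0.003/r>-0.03$ it is less than $-0.011$. So there is an interval $[d_1,d_2]\subset(-0.03,1)$ on which
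$$
\beta-0.011\le b\le\beta,\qquad\text{with } b(d_1)=\beta-0.011,\quad b(d_2)=\beta .
$$
The following estimates hold on this whole interval.

If $b\ge0$, then \eqref{ids} gives $\nu\ge1-b/4$ and $\eta\ge0.109+0.2b$. If $b<0$, it gives $\nu\ge1-10^{-4}$ and $\eta\ge0.108+0.51b$. In both cases
\begin{equation}\label{nueta}
\nu\ge\frac78,\qquad\nu^2\ge0.999-\frac\beta2,\qquad\eta\ge\frac{1+2\beta}{10}.
\end{equation}
Consequently
$$
q(9)=1+4b+64\eta\ge7.35(1+2\beta),\qquad q(N)\ge\eta(N-1.03)^2\ge\frac{1+2\beta}{11}\,n^4\quad(n\ge5).
$$

Put $f_n=f(N)$ and $g_n=-f'(N)$. For $j=1,2$, the function $n^{2\beta}/(1+2\beta)^j$ is convex in $\beta\in[0,\frac12]$, with end values $1$ and $n/2^j$. The sums of $n^{-3}$, $n^{-4}$, $n^{-5}$ over odd $n\ge5$ are less than $0.0148$, $0.00234$, $0.00042$. It follows that
\begin{equation}\label{sums}
\sump Nf_n\le\frac9{7.35^2}+\frac{121}4\cdot0.00042<0.18,\qquad\sump\frac{n^{2\beta}}{q(N)}\le0.162+0.25\beta .
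\end{equation}

For $n\ge3$ we have $0.885N\le N-z_0\le N$, and hence
\begin{equation}\label{logq}
\frac{3.4}N\le\frac{2q'(N)}{q(N)}=\frac4{N-z_0}\Big(1-\frac\nu{q(N)}\Big)\le\frac4{N-z_0}\le\frac{4.52}N .
\end{equation}
Since $g_n/f_n=2q'(N)/q(N)-\beta/N$, we get
\begin{equation}\label{gn}
\frac{2.9f_n}N\le g_n\le\frac{4f_n}{N-z_0}\quad(n\ge3),\qquad\sump f_n<0.02,\quad\sump Ng_n<0.0904,\quad\sump g_n<0.0101 .
\end{equation}

The continuous function $\sum_ng_n=b-\beta+\sump g_n$ is thus negative at $d_1$ and positive at $d_2$. We fix $d\in(d_1,d_2)$ such that
\begin{equation}\label{stat}
\sum_ng_n=0 .
\end{equation}
For $\beta=0$ this forces $b<0$, so $1<z_0<1.03$. This is the first assertion of (a).

Test functions are preserved by dilations and by positive factors. We therefore assume from now on that $\omega_0=1$ and $F(\omega)=f(z)$, where $z=\omega^2$.

\subsubsection{The Test Function}

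On $[0,\pi]$ let
$$
K(t)=\frac4{\pi^2}\sum_n\big[f_n(\pi-t)\cos nt+2ng_n\sin nt\big].
$$
Termwise integration gives $\int_0^\pi tK\,dt=\frac8\pi\sum_ng_n=0$ and
\begin{equation}\label{G}
G(\omega)=\frac8{\pi^2}\cos^2\frac{\pi\omega}2\,\sum_n\Big[f_n\frac{z+N}{(z-N)^2}-\frac{2Ng_n}{z-N}\Big].
\end{equation}
By \eqref{stat} and \eqref{sums},
$$
G(0)=\frac8{\pi^2}\sum_n\frac{f_n}N=S(1)<\frac8{\pi^2}\Big(1+\frac{0.18}{81}\Big)<0.8124 .
$$

Using \eqref{stat} again, write $\frac{\pi^2}4K=(\pi-t)\cos t+e(t)$, where
$$
e(t)=\sump\big[f_n(\pi-t)\cos nt+2g_n(n\sin nt-\sin t)\big].
$$
From $|\sin nt|\le n(\pi-t)$, \eqref{sums} and \eqref{gn},
$$
|e'|\le\sump\big[(1+\pi n)f_n+2(N+1)g_n\big]<0.42,\qquad\frac{|e(t)|}{\pi-t}\le\sump\big[f_n+2(N+1)g_n\big]<0.23 .
$$
The derivative of $-(\pi-t)\cos t$ is $\cos t+(\pi-t)\sin t$. It is at least $1$ on $[0,\pi/2]$, and at least $-0.31+1.25\cdot0.95>0.8$ on $[\pi/2,3\pi/5]$. So $K$ decreases on $[0,3\pi/5]$. On $[3\pi/5,\pi]$ we have $\cos t<-0.3$, so $K\le0$. Hence $G$ is a test function.

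\subsubsection{Reduction To A Cubic Polynomial}

We use the classical expansion
\begin{equation}\label{sec}
\sum_n\frac{z+N}{(z-N)^2}=\frac{\pi^2}{8\cos^2(\pi\sqrt z/2)} .
\end{equation}
Let $\partial_n$ denote the derivative in $n$, regarded as a real variable, with $N=n^2$. By \eqref{G} and \eqref{sec},
$$
G-F=\frac8{\pi^2}\cos^2\frac{\pi\omega}2\,\sum_n\partial_n\Big[n\,\frac{f(N)-f(z)}{z-N}\Big].
$$
Moreover,
$$
q(z)^2\,\frac{f(N)-f(z)}{z-N}=\eta(z+N-2z_0)\big(q(z)+q(N)\big)f(N)-\frac{z^\beta-N^\beta}{z-N}.
$$
Therefore
\begin{equation}\label{diff}
G-F=\frac{8\cos^2(\pi\omega/2)}{\pi^2q(z)^2}\,\big(P(z)+\Sigma(z)\big),
\end{equation}
where
$$
P(z)=\eta\sum_n\partial_n\big[n(z+N-2z_0)(q(z)+q(N))f(N)\big],\qquad\Sigma(z)=-\sum_n\partial_n\Big[n\,\frac{z^\beta-N^\beta}{z-N}\Big].
$$
The terms of both series are $O(n^{2\beta-2})$.

For $\beta=0$ we have $\Sigma=0$. For $\beta>0$,
$$
\frac{z^\beta-N^\beta}{z-N}=\frac{\sin\pi\beta}\pi\int_0^\infty\frac{s^\beta\,ds}{(z+s)(N+s)},
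$$
and \eqref{sec} at the point $-s$ gives
$$
\Sigma(z)=\frac{\pi\sin\pi\beta}8\int_0^\infty\frac{s^\beta\,ds}{(z+s)\cosh^2(\pi\sqrt s/2)}\ge0 .
$$

It remains to study the cubic polynomial $P$. Since $q(z)-q(0)=\eta z(z-2z_0)$,
\begin{equation}\label{cubic}
P(z)=P(0)+\eta z\big[A_1+A_2q(z)+\eta B(z-2z_0)\big],
\end{equation}
with
$$
A_1=\sum_n\partial_n\frac{n^{1+2\beta}}{q(N)},\qquad A_2=\sum_n\partial_n[nf(N)],\qquad B=\sum_n\partial_n[n(N-2z_0)f(N)].
$$

By \eqref{logq} and \eqref{sums},
$$
A_1\ge1+2\beta-b-3.52\,(0.162+0.25\beta)>0.42 .
$$
We eliminate $g_1$ from the other two sums by \eqref{stat}. This gives
$$
A_2=1+\sump\big[f_n-2(N-1)g_n\big]>0.8,
$$
$$
B=1+2d+\sump\Big[(3N-2z_0)f_n-2\big((N-z_0)^2-d^2\big)g_n\Big].
$$
For $n\ge3$ we have $(N-z_0)^2-d^2\ge0.77N^2$. By \eqref{gn}, each term of the last sum lies between $-5Nf_n$ and $0$. As $1+2d>0.94$, we obtain
$$
0<B\le1+2d .
$$

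At $z=0$ the general term of $P$ is $\partial_n[n^{2\beta-1}-q(0)^2f(N)/n]$. With \eqref{stat} this yields
$$
P(0)=q(0)^2\sum_n\frac{f_n}N-(1-2\beta)\sum_nn^{2\beta-2}.
$$
By convexity, $\sump n^{2\beta-2}\le\frac12\int_2^\infty s^{2\beta-2}ds$ and $4^\beta\le1+2\beta$. Since $q(0)=\nu(1+r)$, we get
\begin{equation}\label{P0}
P(0)\ge\nu^2(1+r)^2-\frac54+\frac32\beta .
\end{equation}
By \eqref{nueta}, $P(0)>0$ whenever $r\ge\frac18$, that is, whenever $k^2\le\frac43\vt$.

\subsubsection{The Sign of The Remainder}

\paragraph{(1) $r\le\frac15$} By \eqref{ids}, $\eta z_0(1+2d)=r\nu+\frac34bz_0$. Also $bz_0\le\frac12$. So for $z\ge0$ the bracket in \eqref{cubic} is at least
$$
0.42+0.8\nu-2r\nu-0.75\ge0.4\nu-0.33>0 .
$$
Hence $P(z)\ge P(0)$.

\paragraph{(2) $r>\frac15$} We have $z(z-2z_0)\ge-z_0^2$ and $\eta(1+2d)=r\nu+b-\eta d^2\le r\nu+\beta$. For $z\ge0$, formulas \eqref{cubic}, \eqref{P0} and \eqref{nueta} give
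$$
P(z)\ge P(0)-r\nu(r\nu+\beta)\ge\nu^2+r(2\nu^2-\beta)-\frac54+\frac32\beta\ge1.4\,\nu^2-1.25+1.3\beta>0.14 .
$$

In both cases, $P(0)>0$ implies that $P>0$ on $[0,\infty)$. For $\beta=0$, formula \eqref{diff} shows that $P(0)$ has the sign of $G(0)-F(0)$. Now \eqref{diff} proves (b), and it proves (a) when $G(0)>F(0)$.

Finally let $\beta=0$ and $G(0)\le F(0)$. Then $P(0)\le0$, so $r<\frac18$ and $P\ge P(0)$. Recall that $1<z_0<1.03$. The ratio
$$
\frac{q(z)}{q(0)}=\frac{1+r(1-z/z_0)^2}{1+r}
$$
is at least $\max(1-z,\frac89)$ for $z\ge0$, and at least $1$ for $z\ge2.06$. On the other hand, $|\cos(\pi\omega/2)|$ is at most $1-z$ for $|\omega|\le1$, by the product formula for the cosine, and at most $0.71$ for $1\le|\omega|\le\frac32$. Thus $|\cos(\pi\omega/2)|\le q(z)/q(0)$ everywhere, and \eqref{diff} gives
$$
G-F\ge\cos^2\frac{\pi\omega}2\;\frac{q(0)^2}{q(z)^2}\,\big(G(0)-F(0)\big)\ge G(0)-F(0).
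$$
This proves (a) and completes the proof of Lemma \ref{maj}. \qed

\end{document}
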